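\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{On the exact stable throughput region of coded random access
multicast with arbitrarily many sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ sources with independent Bernoulli arrivals that use
fixed transmission probabilities to multicast to $M$ destinations.
For the collision channel with erasures, we find the stable
throughput region of random linear coding exactly, for all $N$ and
$M$, when generations have size $K\ge16$ and incomplete generations
are padded. The region equals the backlogged throughput region and
tends to the Shannon capacity region as $K$ grows. For binary coding
over an unlimited window, without padding, the stable throughput and
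Shannon capacity regions coincide for all $N$ and $M$ if each
interferer multiplies the reception probability by a common factor
of at least $1/2$. On the collision channel they coincide when
transmission probabilities and duty factors are limited to $1/2$.
These results come from an outer bound that holds when a lone packet
costs sufficiently more to deliver than a packet in a long queue.
In contrast, three sources that wait for their generations to fill
can be stable outside the Shannon capacity region. The corresponding
conjecture for uncoded retransmission is not settled here.
\end{abstract}

\section{Introduction}

Does it matter, for the rate at which a shared channel can carry
data, that the data arrive at random times? For one sender on an
erasure channel it does not: the largest arrival rate that keeps the
queue finite is the Shannon capacity. For several senders using
random access the answer is much less clear. A sender with an empty
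queue stops interfering, so each queue is served at a rate that
depends on all of the others. If the queues tended to empty at
different times, the senders would take turns, and they might do
better than senders that always have data.

Tsybakov and Mikhailov \cite{TM} posed the stability problem for
finitely many buffered users. It has long been conjectured
\cite{RE} that the stable throughput region, taken over all
transmission probabilities, equals the throughput region of
backlogged users. The latter is also the Shannon capacity region of
the collision channel without feedback \cite{MM,Hui}. The conjecture
holds for two users \cite{TM,RE}. For more users, Szpankowski
\cite{Sz} gave conditions involving the joint distribution of the
queues, and explicit bounds appear in \cite{RE,LE99,KM}. Anantharam
\cite{An} proved the conjecture for a particular arrival process
that is correlated across users. Luo and Ephremides \cite{LE06}
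reduced it to a monotonicity conjecture, and Bordenave, McDonald and
Proutiere \cite{BMP} obtained an asymptotic version for a large
number of users.

Shrader and Ephremides introduced multiple destinations
\cite{SE07} and then random linear coding over generations of $K$
packets \cite{SE}. For two sources and two destinations, they showed
that the Shannon capacity region contains the stable throughput
region of the coded system, and their computations indicated that
the gap closes as $K$ grows. Their analysis rests on the solution of
the two-queue problem. For more sources, \cite{SE07} gives inner and
outer bounds for retransmission.

In this work we determine the stable throughput region of coded
systems with any number of sources. We use a feature of coding that
retransmission lacks. A code delivers packets more cheaply in bulk
than one at a time, so a source pays extra transmissions whenever
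its queue empties and starts again. We show that, once this extra
cost is large enough, it outweighs whatever the other sources gain
from the silence. The cost required does not grow with the number of
sources. Backlogged sources never pay it, and so the resulting outer
bound meets the inner bound.

Section~\ref{sec:outer} proves the outer bound.
Section~\ref{sec:rlc} applies it to obtain our main result,
Theorem~\ref{thm:main}, which covers padded generations, binary
coding over an unlimited window, and arbitrary linear codes for a
large group of identical destinations. Section~\ref{sec:wait} treats
sources that wait for $K$ packets instead of padding. The choice
between waiting and padding is left unspecified in \cite{SE}. We show
that with three sources it decides whether the Shannon capacity
region is an outer bound at all.

\section{System model}

Sources $n=1,\dots,N$ each multicast to destinations $m=1,\dots,M$.
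At the start of each slot a packet arrives at source $n$ with
probability $\lambda_n<1$, independently over sources and slots.
Each {\it backlogged} source $n$ then transmits with a fixed
probability $p_n$, and an {\it empty} source is silent. Error-free
acknowledgements arrive at the end of the slot. Buffers are infinite.

If $n$ transmits together with $k$ other sources, its packet is
received at $m$ with probability
\begin{equation}
q_n^{(m)}(1-\beta)^k, \qquad 0<q_n^{(m)}\le1,\quad 0<\beta\le1,
\label{eq:channel}
\end{equation}
regardless of the past and of the contents of the packets. We write
$q_n=\min_m q_n^{(m)}$. The case $\beta=1$ is the {\it collision
channel with erasures}. In this case we call a transmission {\it
clean} if no other source transmits, and we assume that a clean
transmission is erased independently at different destinations. The
case $\beta<1$ allows multipacket reception, and there we use only
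the marginal probabilities (\ref{eq:channel}). For example, Rayleigh
fading with equal mean received powers and SINR threshold $\gamma$
gives $\beta=\gamma/(1+\gamma)$.

We consider the following transmission policies.

{\it Padded generations} ($\beta=1$). Whenever a source has $Q\ge1$
packets waiting and no generation in service, it takes $\min(Q,K)$
of them and adds dummy packets to make a generation of size $K$. As
in \cite{SE}, each transmission is a uniformly random binary
combination of the $K$ packets, and service ends when every
destination has reached rank $K$. The source is backlogged while a
generation is in service. Let $T_n$ be the number of clean
transmissions that a generation needs.

{\it Linear policies.} The {\it window} of a source consists of the
packets that have arrived since it was last empty. The source is
backlogged exactly when some destination has not decoded the whole
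window. It sends linear combinations of the window over some field.
The coefficients may be random, and may depend on what the source
has observed since it was last empty. The {\it deficit} $D_n^{(m)}$
is the size of the window minus the rank at destination $m$; this is
the virtual queue of \cite{SSM}.

{\it Binary window coding} is the linear policy whose coefficients
are independent and uniform over $\mathbb F_2$. A received packet
then lowers a deficit $D$ by one with probability $1-2^{-D}$.

The system is {\it stable} if the state in which no source holds a
packet has finite mean return time. A stable system regenerates at
that state and so has a stationary version. The {\it stable
throughput region} of a policy is the closure of the set of vectors
$\lambda$ for which some $p\in[0,1]^N$ gives stability.

\section{Shannon capacity region}

For a vector $\kappa$ of positive numbers, let ${\cal T}(\kappa)$ be
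the set of $\lambda\ge0$ for which
\begin{equation}
\lambda_n\le\kappa_n z_n\prod_{j\ne n}(1-\beta z_j),
\qquad n=1,\dots,N,
\label{eq:region}
\end{equation}
for some $z\in[0,1]^N$. We refer to $z_n$ as a duty factor.

We use the notion of Shannon capacity adopted in \cite{MM,SE}. The
sources always have data, there is no feedback, codewords are not
synchronized, and rates are measured in packets per slot with timing
information excluded. The capacity region is then
\begin{equation}
{\cal C}={\cal T}(q_1,\dots,q_N).
\label{eq:capacity}
\end{equation}
This is \cite[Cor.~2]{SE} for $N=M=2$, and the result of \cite{MM}
for one destination on the pure collision channel. The reason is the
same for all $N$ and $M$. Independent offsets make the transmissions
in a slot independent, so each link is an erasure channel, and each
source is limited by its worst link. Our proofs use ${\cal C}$ only
through the formula (\ref{eq:capacity}).

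\section{Stable throughput region}
\label{sec:outer}

We first make precise the idea that a lone packet is expensive. Let
$S$ denote the set of sources that are backlogged in a slot, after
the arrivals. We say that a policy has {\it rates} $\kappa$ and {\it
gain} $R>1$ if, for each $n$, there is a function $\Phi_n\ge0$ of the
state of source $n$ that has bounded increments and the following
two properties.
\begin{enumerate}
\item[(I)] An arrival raises $\Phi_n$ by at least $1/\kappa_n$. If
it finds the source empty, it raises $\Phi_n$ by at least
$R/\kappa_n$.
\item[(II)] Given the past and the arrivals in a slot, the expected
decrease of $\Phi_n$ in the rest of the slot is at most
$1\{n\in S\}\,p_n\prod_{j\in S\setminus n}(1-\beta p_j)$.
\end{enumerate}
One may think of $\Phi_n$ as the number of clean transmissions that
the source still owes.

\begin{theorem}
\label{thm:outer}
Suppose that a policy with rates $\kappa$ and gain $R$ is stable at
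$(\lambda,p)$. Then (\ref{eq:region}) holds for some $z\le p$ if
either
\begin{enumerate}
\item[(a)] $\beta p_n\le1-1/R$ for all $n$, or
\item[(b)] $R\ge4$ and $\beta\lambda_n\le\kappa_n/4$ for all $n$.
\end{enumerate}
\end{theorem}

The proof compares a lower bound on an expectation with an upper
bound that holds in every slot. We discard sources with
$\lambda_n=0$, work with the stationary system, and put
\[
W=R-1,\qquad y_n=\beta p_n,\qquad \ell_n=\beta\lambda_n/\kappa_n,
\]
\[
\sigma_0(S)=\prod_{j\in S}(1-y_j),\qquad
\sigma_n(S)=1\{n\in S\}\,y_n\prod_{j\in S\setminus n}(1-y_j).
\]
The increment of $\Phi_n$ over a slot is a bounded difference of two
identically distributed variables, so it has mean zero. A source
outside $S$ was empty at the start of the slot, and the arrival in a
slot is independent of the past. Hence (I) and (II) give
\begin{equation}
\ell_n\bigl(1+W\Pr\{n\notin S\}\bigr)\le E[\sigma_n(S)].
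\label{eq:balance}
\end{equation}
In particular $\ell_n<y_n$. This settles the case $N=1$, so let
$N\ge2$.

We use a known parametrization of the throughput region; see
\cite{XWW}. For $s>0$ and a set $J$ of sources, define
\[
x_n(s)=\frac{s\ell_n}{1+s\ell_n},\qquad
g_J(s)=s\prod_{n\in J}(1-x_n(s)).
\]
Let $s_J$ be the supremum of the values $s$ for which $x_n(s)\le y_n$
for all $n\in J$ and $\sum_{n\in J}x_n(s)\le1$. It is finite unless
$J=\{n\}$ and $y_n=1$. When $J$ contains all sources we write $g$
and $s_*$. Since
\begin{equation}
x_n(s)\prod_{j\ne n}(1-x_j(s))=\ell_n\,g(s),
\label{eq:param}
\end{equation}
it suffices to prove $g(s_*)\ge1$ and to take $z=x(s_*)/\beta$.

Fix $J$ with $s_J<\infty$ and write $x_n=x_n(s_J)$. Define
\[
\Psi(S)=\sum_{n\in J}(1-x_n)\sigma_n(S)
+\Bigl(1-\sum_{n\in J}x_n\Bigr)\sigma_0(S),\qquad
b(S)=\sum_{n\in J\setminus S}x_n .
\]
The weights $1-x_n$ are those of the tangent hyperplanes to the
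capacity region of the collision channel \cite{Post}.

\begin{lemma}
\label{lem:lower}
$s_J\,E[\Psi(S)]\ge1+W\,E[b(S)]$.
\end{lemma}

\begin{IEEEproof}
We have $s_J(1-x_n)\ell_n=x_n$. By (\ref{eq:balance}), the first sum
in $\Psi$ therefore contributes at least $\sum_Jx_n+WE[b(S)]$ to the
left side. If $\sum_Jx_n=1$, we are done. Otherwise $x_n=y_n$ for
some $n\in J$. For this $n$,
\[
\ell_n\le E[\sigma_n(S)]\le\frac{y_n}{1-y_n}E[\sigma_0(S)]
=s_J\ell_nE[\sigma_0(S)].
\]
Thus $s_JE[\sigma_0(S)]\ge1$, and the remaining term of $\Psi$
contributes at least $1-\sum_Jx_n$.
\end{IEEEproof}

\begin{lemma}
\label{lem:upper}
For every $S\subseteq J$,
\begin{equation}
\Psi(S)\le\prod_{n\in S}(1-x_n).
\label{eq:simple}
\end{equation}
Moreover,
\begin{equation}
\Psi(S)\le\bigl(1+Wb(S)\bigr)\prod_{n\in J}(1-x_n)
\label{eq:key}
\end{equation}
under either of the following conditions:
\begin{enumerate}
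\item[(a)] $y_n\le1-1/R$ for all $n\in J$;
\item[(b)] $x_n\le\theta$ for all $n\in J$, where $\theta\ge1/2$ and
$R\,\theta(1-\theta)\ge1$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We use only $x_n\le y_n$ and $\sum_Jx_n\le1$, and by continuity we
may assume $y_n<1$. For $n\in S$ let $w_n=(y_n-x_n)/(1-y_n)\ge0$.
Put
\[
a=\sum_{n\in S}w_n,\qquad G=\prod_{n\in S}(1+w_n),\qquad
H=\prod_{n\in J\setminus S}(1-x_n),\qquad b=b(S)\le1.
\]
Direct calculation gives
\[
\Psi(S)=\sigma_0(S)(1+a-b),\qquad
\sigma_0(S)\,G=\prod_{n\in S}(1-x_n).
\]
So (\ref{eq:simple}) follows from $G\ge1+a$, and (\ref{eq:key}) is
equivalent to
\begin{equation}
1+a-b\le G\,H\,(1+Wb).
\label{eq:equiv}
\end{equation}
The logarithms of $G$ and $H$ are concave. Consequently, if the
variables lie in a common interval and their sum is fixed, each
product is smallest when all but one of the variables are at
endpoints of the interval.

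Under (b), this gives $H\ge1-b$ for $b\le\theta$, and
$H\ge(1-\theta)(1+\theta-b)$ for $\theta\le b\le1$. After
multiplication by $1+Wb$, each bound is a concave function of $b$.
The values at $b=0,\theta,1$ are $1$, $(1-\theta)(1+W\theta)$ and
$R\theta(1-\theta)$. All are at least 1, since
$1+W\theta\ge R\theta$. Hence $H(1+Wb)\ge1$, which proves
(\ref{eq:equiv}).

Under (a), we have $w_n\le W$ and $x_n\le W/R$. Write $b=kW/R+c$
with $k$ an integer and $0\le c<W/R$. Then $H\ge R^{-k}(1-c)$. Also
$G\ge\varphi(a)$, where $\varphi$ interpolates linearly between the
values $\varphi(iW)=R^i$, $i=0,1,\dots$. It suffices to show that
\[
h(a)=R^{-k}\varphi(a)(1-c)(1+Wb)-(1+a-b)
\]
is non-negative for $a\ge0$. The slope of $\varphi$ on
$(iW,(i+1)W)$ is $R^i$. To the left of $kW$, the slope of $h$ is
therefore at most $(1+Wb)/R-1\le0$. To the right of $(k+1)W$ it is at
least $R(1-c)-1\ge0$. Between these points $h$ is linear, so its
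minimum is attained at one of them. Using $kW=R(b-c)$, we find
\[
h(kW)=cW(1-b)\ge0,\qquad
h((k+1)W)=Wb\,\bigl(R(1-c)-1\bigr)\ge0 .
\]
This proves (\ref{eq:equiv}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:outer}]
Let $J$ contain all sources. Whenever (\ref{eq:key}) holds for all
$S$, the two lemmas give
\begin{equation}
1+WE[b(S)]\le s_*E[\Psi(S)]\le g(s_*)\bigl(1+WE[b(S)]\bigr),
\label{eq:combine}
\end{equation}
and so $g(s_*)\ge1$. This proves (a). For (b), suppose that
$g(s_*)<1$. Since $\prod_{j\ne n}(1-x_j)\ge1-\sum_{j\ne n}x_j\ge x_n$,
equation (\ref{eq:param}) gives
\begin{equation}
x_n^2<\ell_n .
\label{eq:square}
\end{equation}
Thus $x_n<1/2$ for all $n$. Lemma~\ref{lem:upper}(b) applies with
$\theta=1/2$, and (\ref{eq:combine}) gives a contradiction.
\end{IEEEproof}

\section{Stable throughput: random linear coding}
\label{sec:rlc}

We now find the rates and gains of our policies. We say that the
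destinations are {\it identical} if $q_n^{(m)}=q_n$ for all $n$ and
$m$. In that case let $\Gamma_n$ be the maximum of $M$ independent
geometric variables with mean $1/q_n$, and put
\[
R_M=\min_n\,q_nE[\Gamma_n].
\]
The quantity $q_nE[\Gamma_n]$ is the factor by which retransmission
falls short of the multicast capacity of source $n$ alone. Comparing
geometric with exponential variables gives
$E[\Gamma_n]\ge(\ln M)/|\ln(1-q_n)|$. So if the $q_n$ are bounded
away from 1, then $R_M\to\infty$ as $M\to\infty$, uniformly in $N$.

\begin{lemma}
\label{lem:gain}
\mbox{}
\begin{enumerate}
\item[(a)] For $\beta=1$ and $K\ge2$, padded generations have rates
$K/E[T_n]$ and gain $K$.
\item[(b)] For every $\beta$, binary window coding has rates $q_n$
and gain 2.
\item[(c)] For $\beta=1$ and identical destinations with $R_M>1$,
every linear policy has rates $q_n$ and gain $R_M$.
\end{enumerate}
\end{lemma}

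\begin{IEEEproof}
(a) Put $\kappa_n=K/E[T_n]$. Let $\Phi_n$ be the expected number of
clean transmissions needed to finish the generation in service, plus
$Q/\kappa_n$, where $Q$ is the number of packets waiting. An arrival
adds $1/\kappa_n$, or $E[T_n]=K/\kappa_n$ if the source is empty. A
clean transmission lowers the first term by 1 in expectation.
Starting the next generation adds $(K-\min(Q,K))/\kappa_n\ge0$.

(b) Let $D$ be the deficit at a destination with $q_n^{(m)}=q_n$,
and let $\Phi_n=(D+1\{D>0\})/q_n$. Property (I) is immediate. When
$D=1$, a reception lowers $\Phi_n$ by $2/q_n$ with probability
$1/2$. Otherwise it lowers $\Phi_n$ by at most $1/q_n$. Property (II)
now follows from (\ref{eq:channel}).

(c) Take $M$ independent Bernoulli$(q_n)$ sequences, and let
$t_m(d)$ be the time of the $d$th success in sequence $m$, with
$t_m(0)=0$. For the deficit vector $D$, let
$\Phi_n(D)=E[\max_m t_m(D^{(m)})]$. An arrival raises every deficit
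by one, which adds an independent geometric variable to each $t_m$.
Looking only at an index that attained the old maximum, we see that
$\Phi_n$ rises by at least $1/q_n$. From $D=0$ it rises by
$E[\Gamma_n]\ge R_M/q_n$. If every reception lowered a positive
deficit, then a clean transmission would lower $\Phi_n$ by exactly 1
in expectation. No linear code lowers the deficits more, and
$\Phi_n$ is increasing, so (II) holds.

In all three cases the increments of $\Phi_n$ are bounded.
\end{IEEEproof}

\begin{theorem}
\label{thm:main}
The following statements hold for every number $N$ of sources.
\begin{enumerate}
\item[(a)] Let $\beta=1$ and $K\ge16$. For every $M$, the stable
throughput region of padded generations is ${\cal T}(\kappa)$ with
$\kappa_n=K/E[T_n]$. This region is contained in ${\cal C}$ and
tends to ${\cal C}$ as $K\to\infty$.
\item[(b)] Let $\beta\le1/2$. For every $M$, the stable throughput
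region of binary window coding is ${\cal C}$.
\item[(c)] Let $\beta=1$, and let the destinations be identical with
$R_M\ge16$. Then no linear policy is stable outside ${\cal C}$, and
the stable throughput region of binary window coding is ${\cal C}$.
\end{enumerate}
The same conclusions hold for padded generations with any $K\ge2$,
for binary window coding with any $\beta$, and in (c) with any
$R_M>1$, if the transmission probabilities and the duty factors in
(\ref{eq:region}) are both limited to $(1-1/R)/\beta$. Here $R=K$,
$2$ and $R_M$ respectively.
\end{theorem}

\begin{IEEEproof}
The outer bounds in (b) and in the last statement follow from
Lemma~\ref{lem:gain} and Theorem~\ref{thm:outer}(a). Those in (a)
and (c) allow arbitrary $p$ and $\lambda$. They need a further
argument when one source takes almost the whole channel, which we
give in the Appendix.

For the inner bounds, suppose that
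$\lambda_n<\kappa_np_n\prod_{j\ne n}(1-\beta p_j)$ for all $n$, with
$0<p_n<1$. Such vectors are dense in the regions concerned. For
padded generations let $V$ be any of the functions $\Phi_n$ in
Lemma~\ref{lem:gain}(a). When $V$ is large, at least $K$ packets are
waiting and no padding occurs. The drift of $V$ is then at most
$\lambda_n/\kappa_n-p_n\prod_{j\ne n}(1-p_j)<0$. For binary window
coding let $V$ be any deficit $D_n^{(m)}$. Its drift is at most
\[
\lambda_n-q_n(1-2^{-V})\,p_n\prod_{j\ne n}(1-\beta p_j),
\]
which is negative and bounded away from zero for large $V$.

In both cases $V$ has bounded increments, so the drift of $V^2$ is
at most $C-\epsilon V$ for some constants $C,\epsilon>0$. The time
averages of $E[V]$ are therefore bounded. It follows that, for some
$v$, all of the functions $V$ are at most $v$ in a positive expected
fraction of the slots. From such a state the whole system empties in
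a bounded number of slots with probability bounded away from zero:
it suffices that no packets arrive and that the sources make
suitable transmissions one at a time. So the empty state has
positive frequency, and the system is stable.

Finally, $T_n$ is the maximum over $m$ of a sum of independent
geometric variables with parameters $q_n^{(m)}(1-2^{-i})$,
$i=1,\dots,K$. Each sum has variance $O(K)$, and its mean exceeds
$K/q_n^{(m)}$ by a bounded amount. Hence $E[T_n]\ge K/q_n$ and
\begin{equation}
E\bigl|T_n-K/q_n\bigr|=O(\sqrt K).
\label{eq:conc}
\end{equation}
So $\kappa_n\le q_n$ and $\kappa_n\to q_n$, which completes (a).
\end{IEEEproof}

\section{Stable throughput: waiting for full generations}
\label{sec:wait}

Now suppose that a source with fewer than $K$ packets waiting, and
no generation in service, stays silent until it has $K$. The effect
of such waiting on a single coded queue is studied in \cite{LMS}.
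With several sources it has a different effect. For large $K$ the
generations are formed at nearly regular intervals, and two sources
can then be active together less often than independent sources
would be.

Let $N=3$, $\beta=1$ and $q_1=q_2=q_3=q$. Multiplying the three
inequalities (\ref{eq:region}) and using $z(1-z)^2\le4/27$ shows that
$(q\ell,q\ell,q\ell)\notin{\cal C}$ when $\ell>4/27$.

\begin{theorem}
\label{thm:wait}
In this system let $M$ be arbitrary, let $4/27<\ell<3/20$, and let
$\lambda_n=q\ell$ for all $n$. If the sources wait for full
generations and use $p=(1/2,1/2,2/5)$, then the system is stable for
all sufficiently large $K$.
\end{theorem}

\begin{IEEEproof}
Let $V_n$ be the number of clean transmissions still needed by the
full generations at source $n$. Every $K$th arrival adds an
independent copy of $T_n$ to $V_n$. Following \cite{RE}, consider
the dominant system in which source 3 transmits with probability
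$2/5$ even when $V_3=0$. By induction over slots, its workloads are
at least those of the original system. The empty state can be
reached from every state, so it suffices to show that the dominant
workloads are tight.

Whenever $V=V_1+V_2$ is positive, it is served with probability
$(3/5)(1/2)=3/10$, whether one or both of the two sources are
active. Thus $V$ is the workload of a single queue whose service
indicators are Bernoulli$(3/10)$ and independent of its input. By
(\ref{eq:conc}) the input rate tends to $2\ell<3/10$, so sources 1
and 2 have a stationary regime for large $K$ \cite{Loynes}. Let $f$
be the stationary probability that both are active. We claim that
\begin{equation}
\limsup_{K\to\infty}f\le1/2 .
\label{eq:overlap}
\end{equation}

Measure time in units of $K/(q\ell)$ slots, and work in units of the
mean service offered in one such unit of time. A generation then
brings work close to $c=10\ell/3$, where $1/6<c<1/2$. Let $K\tau_n$
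be the number of packets in the unfilled generation of source $n$ at
time 0. The variables $\tau_1$ and $\tau_2$ are uniform on
$\{0,1/K,\dots,1-1/K\}$, and are independent of each other and of
the past arrivals. Fix a small $\epsilon>0$. With probability
tending to 1, the following hold for $n=1,2$, all $i\ge1$ and all
$t\ge0$.
\begin{itemize}
\item The $i$th most recent generation of source $n$ has age within
$\epsilon i$ of $\tau_n+i-1$.
\item The $i$ most recent generations of source $n$ bring work
within $\epsilon i$ of $ci$.
\item The service offered to $V$ in the last $t$ units of time is
within $\epsilon(1+t)$ of $t$. The service that source $n$ would
receive in that time if both sources were active is within
$\epsilon(1+t)$ of $t/2$.
\end{itemize}
The first and third statements follow from the strong law of large
numbers. The second follows from (\ref{eq:conc}) and the maximal
ergodic inequality.

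Let $\tau'=\max(\tau_1,\tau_2)$ and $\tau''=\min(\tau_1,\tau_2)$.
The workload $V(0)$ is the largest excess of work over offered
service in an interval ending at 0. Consider an interval in which
the larger of the two generation counts is $i\ge1$. Up to
$O(\epsilon i)$, its excess is at most $2c-\tau'-(i-1)(1-2c)$ if the
counts are equal, and at most $c-\tau''-(i-1)(1-2c)$ otherwise. For
$\epsilon$ small compared with $1-2c$, this gives
\[
V(0)\le\max\{0,\;c-\tau'',\;2c-\tau'\}+O(\epsilon).
\]
If both sources are active at time 0, then both have been active
since the most recent generation was formed. In that case
$V(0)\ge c-\tau''/2-O(\epsilon)$. Up to $O(\epsilon)$, the two bounds
force one of
\[
\tau''\ge2c,\qquad \tau''=0,\qquad \tau'\le c+\tau''/2 .
\]
For two independent uniform variables on $[0,1]$, these events have
probabilities $(1-2c)^2$, $0$ and $2c^2$. The sum is at most $1/2$
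for $1/6\le c\le1/2$. Letting $\epsilon\to0$ proves
(\ref{eq:overlap}).

Sources 1 and 2 are both silent with probability at least
$(1-f)/2+f/4$. So source 3 is offered clean slots at a rate of at
least $(2/5)(3/8)-o(1)=3/20-o(1)$. Its work arrives at rate
$\ell+o(1)$, which is smaller for large $K$. Its input and service
processes are driven by an irreducible positive recurrent chain, so
they are jointly ergodic. By \cite{Loynes}, $V_3$ is tight.
\end{IEEEproof}

\section{Numerical examples}

For one destination, $q_nE[T_n]=K+\sum_{i=1}^K(2^i-1)^{-1}$, which
is about $K+1.607$. By Theorem~\ref{thm:main}(a), the stable
throughput region of padded generations is ${\cal C}$ scaled by
about $0.909$ for $K=16$ and $0.976$ for $K=64$, whatever the number
of sources. For ten sources with equal rates and no erasures, the
maximum total stable throughputs are $0.352$ and $0.378$. The
Shannon limit is $0.387$.

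For three sources with equal rates and no erasures, the Shannon
limit on the total rate is $4/9\approx0.444$. Padded generations
approach it from below. By Theorem~\ref{thm:wait}, sources that wait
can support any total rate between $4/9$ and $0.45$.

The gain due to multicast alone grows slowly. Two identical
destinations with $q_n=1/2$ give $R_M=4/3$, so no linear policy with
all $p_n\le1/4$ is stable outside ${\cal C}$. The condition
$R_M\ge16$, which removes the restriction on $p$, requires millions
of destinations or more.

\section{Discussion}

Coding enlarges the state of each queue, yet it makes the stable
throughput region easier to find. The proof of
Theorem~\ref{thm:outer} never computes how the queues are
correlated. The effect of empty queues enters through the single
quantity $E[b(S)]$, and the cost of restarting the code cancels it
in (\ref{eq:combine}). Theorem~\ref{thm:wait} shows that some
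condition on the policy is needed. It does not contradict the coding
theorem, because the queueing system uses acknowledgements and
${\cal C}$ is the capacity region without feedback.

Our method does not reach uncoded retransmission, which corresponds
to $R=1$. On the collision channel we have also not removed the
restriction on $p$ for padded generations with $2\le K\le15$, or for
binary window coding outside the setting of
Theorem~\ref{thm:main}(c). For $K\ge4$, Theorem~\ref{thm:outer}(b)
leaves open only those rate vectors in which some $\lambda_n$ exceeds
$\kappa_n/4$. Reception probabilities that are not of the form
(\ref{eq:channel}) are not covered.

\appendix[Outer bound in Theorem \ref{thm:main}(a) and (c)]

Here $\beta=1$, so $y_n=p_n$ and $\ell_n=\lambda_n/\kappa_n$. We may
take $R=16$ and $W=15$. We assume stability and prove $g(s_*)\ge1$.

We realize the stationary system on the slots $t\in\mathbb Z$ using
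independent variables of three kinds for each source and slot. The
first is the arrival indicator. The second is a {\it coin}, which is
on with probability $p_n$; a backlogged source transmits when its
coin is on. The third is a {\it mark}, which lists the destinations
that would receive a clean transmission. For padded generations the
mark also contains the coefficient vector in $\mathbb F_2^K$.

For padded generations, call a set of slots {\it sufficient} for
source $n$ if, for each destination, the vectors in the marks that
list it span $\mathbb F_2^K$. For a linear policy, call the set
sufficient if each destination is listed at least once. In both
cases a superset of a sufficient set is sufficient. Also, a packet
that arrives in slot $t$ keeps its source backlogged at least until
the slots of its clean transmissions from $t$ onward form a
sufficient set.

\begin{lemma}
\label{lem:marks}
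\mbox{}
\begin{enumerate}
\item[(a)] A fixed set of $k$ slots is sufficient for source $n$
with probability at most $k\kappa_n/16$.
\item[(b)] There are events $F_n(t)$, determined by the variables of
source $n$ alone, such that $\Pr\{F_n(t)\}\le1-\ell_n$ and source
$n$ can be silent in slot $t$ only if $F_n(t)$ occurs.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) The mean number of marks needed to form a sufficient set is
$E[T_n]$ or $E[\Gamma_n]$, and so is at least $16/\kappa_n$. If $k$
marks are sufficient with probability $u>0$, then trying successive
groups of $k$ shows that this mean is at most $k/u$.

(b) Consider padded generations first. Set $t_0=t$. Let $t_i$ be the
latest slot such that the slots of $[t_i,t_{i-1}-1]$ whose coins are
on form a sufficient set. Let $A_i$ count the arrivals in
$[t_i+1,t_{i-1}]$. The $A_i$ are independent and identically
distributed with mean $K\rho$, where $\rho=\ell_n/p_n<1$.

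Generations are served in disjoint intervals, and each completed
generation uses a sufficient set of slots whose coins are on. By
induction, the $i$th most recent generation completed before slot
$t$ began service no later than $t_i$. If the source is empty in
slot $t$, the packets that arrived after $t_i$ must therefore fit
into $i-1$ generations:
\begin{equation}
A_1+\dots+A_i\le(i-1)K\quad\mbox{for all }i\ge1.
\label{eq:ballot}
\end{equation}
Let $U=\sup_{i\ge1}\sum_{k=2}^{i}(A_k-K)$, which is finite and
non-negative. Then (\ref{eq:ballot}) says that $A_1=U=0$. The
variables $U$ and $(U+A_1-K)^+$ have the same distribution and an
integrable difference. Hence $E[(K-A_1-U)^+]=K(1-\rho)$, and
(\ref{eq:ballot}) has probability at most $1-\rho$. Let $F_n(t)$ be
the event that (\ref{eq:ballot}) holds or the coin in slot $t$ is
off. These two events are independent, so
$\Pr\{F_n(t)\}\le1-p_n\rho=1-\ell_n$.

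For a linear policy, fix a destination. Let $t_1>t_2>\cdots$ be the
slots before $t$ whose coins are on and whose marks list that
destination. Its deficit can fall only in these slots, and by at
most one in each. So an empty source again implies (\ref{eq:ballot}),
now with $K=1$, and the rest of the argument is unchanged.
\end{IEEEproof}

Suppose that $g(s_*)<1$. Write $x_n=x_n(s_*)$, and number the
sources so that $x_1$ is largest. Since $16(0.93)(0.07)>1$,
Lemma~\ref{lem:upper}(b) and (\ref{eq:combine}) show that
$x_1>0.93$. By (\ref{eq:param}) and (\ref{eq:square}),
\begin{equation}
\ell_1>x_1^2,\qquad \ell_j>x_j\,x_1(1-x_1)\quad(j\ne1).
\label{eq:corner}
\end{equation}
Let $L=\{j\ne1:\;p_j>12x_j\}$ and $\delta=\sum_{j\in L}x_j<0.07$.
We first show that the sources in $L$ transmit often, because they
must wait for source 1 to fall silent.

\begin{lemma}
\label{lem:light}
The probability that no source in $L$ transmits in a given slot is
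at most $1-2.3\,\delta$.
\end{lemma}

\begin{IEEEproof}
Take slot 0. For $j\in L$, let $-\tau_j\le0$ be the slot of the most
recent arrival at $j$. After enlarging the probability space, we can
write $\tau_j=\lfloor\xi_j/|\ln(1-\lambda_j)|\rfloor$. Here the
$\xi_j$ are exponential with mean 1, and are independent of each
other, of all coins and marks, and of the variables of source 1. Put
$u_j=4x_j/p_j<1/3$ and $h_j=-\ln(1-u_j)\le1.22\,u_j$. Let $C_j$ be
the event that $\xi_j\le h_j$ and the coin of $j$ is on in slot 0.
The $C_j$ are independent, and
\[
\Pr\{C_j\}=4x_j,\qquad E[\tau_j\mid C_j]\le\frac{h_j}{2\lambda_j}.
\]

Let $Z_j$ be the set of slots $t\in[-\tau_j,-1]$ in which the coin of
$j$ is on and $F_1(t)$ occurs. It contains every clean transmission
of $j$ in that interval. So if $C_j$ occurs and $Z_j$ is not
sufficient for $j$, then $j$ transmits in slot 0.

Condition on all the $\xi_k$ and on the coins of $L$ in slot 0. The
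mean size of $Z_j$ is then at most $\tau_jp_j(1-\ell_1)$, and the
marks of $j$ are independent of $Z_j$. Now suppose we are given that
$j$ is the first index in $L$ for which $C_j$ occurs. By
Lemma~\ref{lem:marks}(a) and (\ref{eq:corner}), the conditional
probability that $Z_j$ is sufficient is at most
\[
\frac{h_j}{2\lambda_j}\,p_j(1-\ell_1)\,\frac{\kappa_j}{16}
\le\frac{1.22}{8}\cdot\frac{x_j(1-\ell_1)}{\ell_j}
\le\frac{1.22}{8}\cdot\frac{1+x_1}{x_1}<0.32 .
\]
Some $C_j$ occurs with probability at least
$1-e^{-4\delta}\ge4\delta(1-2\delta)\ge3.44\,\delta$. Since
$(0.68)(3.44)>2.3$, the lemma follows.
\end{IEEEproof}

Let $J$ be the set of sources outside $L$. If $s_J=\infty$, then
$J=\{1\}$ and $p_1=1$. No source has $x_n=p_n$ in this case, so
$\sum_nx_n=1$ and $\delta=1-x_1$. Source 1 has a clean transmission
only if $L$ is silent. Then (\ref{eq:balance}) and
Lemma~\ref{lem:light} give $\ell_1\le1-2.3\delta\le x_1^2$, which
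contradicts (\ref{eq:corner}).

So $s_*\le s_J<\infty$. Write $x_n'=x_n(s_J)\ge x_n$ and
$P=\prod_{n\in J}(1-x_n')$, and form $\Psi$ and $b$ from $J$ and
$x'$. We claim that
\begin{equation}
\Psi(S)\le P\,\bigl(1+12.9\,b(S)\bigr)\qquad\mbox{for }S\subseteq J.
\label{eq:cornerkey}
\end{equation}
If $1\in S$, then $b(S)<0.07$, and (\ref{eq:simple}) gives
$\Psi(S)\le P/(1-b(S))\le P(1+2b(S))$. If $1\notin S$, then
$\sigma_j(S)\le p_j\le12x_j'$ for $j\in S$, and so
$\Psi(S)\le12(1-x_1')$. In this case $P\ge x_1'(1-x_1')$ and
$b(S)\ge x_1'>0.93$. The claim follows because
$12/0.93<1+(12.9)(0.93)$.

For a general set $S$ we have
$\Psi(S)=\Psi(S\cap J)\,\sigma_0(S\cap L)$, and $E[\sigma_0(S\cap L)]$
is the probability that $L$ is silent. Lemma~\ref{lem:lower},
Lemma~\ref{lem:light} and (\ref{eq:cornerkey}) therefore give
\[
1+15\,E[b(S)]\le g_J(s_J)\bigl(e^{-2.3\delta}+12.9\,E[b(S)]\bigr).
\]
Since $g_J(s_J)<1/\ell_1<1/(0.93)^2<15/12.9$, we conclude that
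\begin{equation}
g_J(s_J)\ge e^{2.3\delta}.
\label{eq:gJlower}
\end{equation}

It remains to bound $g_J(s_J)$ from above. Since $1-\delta\ge x_1$,
\[
g_J(s_*)\le\frac{g(s_*)}{1-\delta}<e^{\delta/x_1}.
\]
If $s_J>s_*$, then no source has $x_n=p_n$, and so $\sum_nx_n=1$.
For $s\ge s_*$ it follows that
\[
s\,\frac{d}{ds}\ln g_J(s)=1-\sum_{n\in J}x_n(s)
\le(1-x_1(s))-(1-x_1-\delta)
\le\delta\,\frac{1-x_1(s)}{1-x_1}.
\]
Moreover,
\[
\int_{s_*}^{\infty}(1-x_1(s))\frac{ds}{s}=\ln\frac1{x_1}
\le\frac{1-x_1}{x_1}.
\]
Hence $g_J(s_J)\le e^{\delta/x_1}g_J(s_*)$, and this also holds when
$s_J=s_*$. We obtain
$g_J(s_J)<e^{2\delta/x_1}\le e^{2.16\delta}$, which contradicts
(\ref{eq:gJlower}). Thus $g(s_*)\ge1$, and (\ref{eq:param}) gives
$\lambda\in{\cal T}(\kappa)$.

\end{document}
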